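\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assum}{Assumption}
\newenvironment{proof}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}
\title{Truncated Policy Gradient Primal-Dual Methods for the Cost-Constrained LQR: Every Smooth Spectral Preconditioner Except the Natural One Admits Chaos}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The convergence guarantee of Zhao and You for the policy gradient (PG) primal-dual method on the cost-constrained LQR assumes an accurate inner minimization. We study the method with a fixed number of warm-started PG steps per multiplier, preconditioned by a smooth positive function of the state covariance. For every such function except that of the natural gradient, the method can imitate any polynomial differential equation on a trapping region, to any accuracy on every unit time window. This covers the vanilla gradient and the natural gradient with arbitrarily small damping. The LQR instance depends on the preconditioner, the equation and the accuracy, and has a unique nondegenerate saddle point. The imitation holds from an open set of initial points if the dual-to-primal stepsize ratio is large, the steps are small, and the multipliers may range up to twice their optimal values. In particular, the iterates can be chaotic, and three constraints suffice for an asymptotic average dual regret of at least one fifth of the optimal cost. The exception is necessary: under Slater's condition, the exact natural gradient with small steps converges for every ratio.
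\end{abstract}

\section{Introduction}
Safety requirements in reinforcement learning are often written as bounds on auxiliary costs~\cite{altman}. A standard way to enforce them is the policy gradient (PG) primal-dual method, which descends the Lagrangian in the policy and ascends it in the multipliers. The linear quadratic regulator (LQR) is the usual test case for continuous control, since its cost is non-convex but gradient dominated~\cite{fazel}.

Following work on a single risk constraint~\cite{zyb}, Zhao and You~\cite{zy} studied the LQR with several quadratic cost constraints. They established strong duality and smoothness of the dual function, and bounded the average dual regret after $k$ updates by $\mathcal{O}(1/\sqrt{k})$ plus a bias. The bound assumes that every inner loop ends close to the minimizer of the Lagrangian. Their simulations run a fixed number of PG steps per multiplier. One may hope that this \emph{truncated} method converges as soon as both stepsizes are small. Indeed, for strictly convex programs the limiting flow converges for every ratio of the two stepsizes~\cite{ahu,cmc}.

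Known results do not settle the question. Under gradient dominance, descent-ascent converges if its time scales are well separated~\cite{yang}, while general min-max problems have spurious attractors~\cite{hsieh}. The closest counterexamples are due to Mourrat~\cite{mourrat}, who found periodic orbits under two-sided gradient dominance, and Ha~\cite{ha}, who found an attracting periodic orbit with a gradient dominated inner problem. Both design the payoff function freely, whereas an LQR offers only a plant and convex quadratic penalties. Th\"ommes et al.~\cite{thommes} showed that the preconditioner can decide local stability in general-sum linear quadratic games, and observed limit cycles numerically. Andrade et al.~\cite{andrade} showed that replicator dynamics in matrix games can approximate arbitrary dynamical systems.

In this paper, we classify the truncated methods whose gradient is multiplied by $\varphi(\Sigma_K)$, where $\Sigma_K$ is the state covariance and $\varphi$ is smooth and positive. Suppose that $\varphi$ does not give the natural gradient. For any polynomial differential equation with a trapping region, we construct a nondegenerate cost-constrained LQR on which the method approximately follows that equation on every unit time window (Theorem~\ref{thm:main}). This holds from an open set of initial points, for all large stepsize ratios and sufficiently small steps, provided that the multipliers may range up to twice their optimal values. Thus the LQR itself produces chaos, and the average dual regret need not vanish. For the exact natural gradient, Slater's condition and small steps give convergence for every ratio, with regret $\mathcal{O}(1/k)$ (Theorem~\ref{thm:npg}). Arbitrarily small damping of the natural gradient destroys this guarantee.

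The construction exploits the multiple constraints of~\cite{zy}. For a large ratio, each multiplier and its constraint form a fast oscillator, and three oscillators interact when one frequency is the sum of the other two. Our main technical step is that the penalty matrices can set all these interactions independently. Resonant three-wave interactions are classical in plasma physics~\cite{coppi}, and using quadratic interactions as programmable gates follows Tao~\cite{tao}. The proof of Theorem~\ref{thm:npg} adapts the potential argument for natural PG in constrained Markov decision processes~\cite{ding}.

Section II states the problem. Section III derives the averaged dynamics and shows how to prescribe them. Section IV contains the two theorems, Section V gives examples, and Section VI concludes.

\textbf{Notations.} We write $\langle U,V\rangle=\Tr(UV^\top)$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The spectral radius is $\rho(\cdot)$ and the least singular value is $\underline\sigma(\cdot)$. We let $\iota=\sqrt{-1}$. Inequalities between vectors hold entrywise.

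\section{Problem formulation}
Let $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\R^n$, $u_t\in\R^m$ and $\mathbb{E}[x_0x_0^\top]=I$. A gain in $\mathcal{S}=\{K:\rho(A-BK)<1\}$ defines the policy $u_t=-Kx_t$, the state covariance $\Sigma_K=\sum_{t\ge0}\mathbb{E}[x_tx_t^\top]\succeq I$, and the costs
\[
J_i(K)=\Tr\big((Q_i+K^\top R_iK)\Sigma_K\big),\qquad i=0,\dots,N.
\]
The cost-constrained LQR of~\cite{zy} is
\begin{equation}\label{prob}
\min_{K\in\mathcal{S}}J_0(K)\quad\text{s.t.}\quad g_i(K):=J_i(K)-c_i\le0,\quad i=1,\dots,N.
\end{equation}
All instances in this paper satisfy the standing assumption of~\cite{zy}.
\begin{assum}\label{ass}
$(A,B)$ is controllable, $Q_0,R_0\succ0$, and $Q_i,R_i\succeq0$ for $i\ge1$.
\end{assum}

The Lagrangian is $\Lag(K,\lambda)=J_0(K)+\lambda^\top g(K)$, and the dual function is $D(\lambda)=\min_{K\in\mathcal{S}}\Lag(K,\lambda)$ for $\lambda\ge0$. Up to a constant, $\Lag(\cdot,\lambda)$ is the LQR cost with penalties $Q_\lambda=Q_0+\sum_i\lambda_iQ_i$ and $R_\lambda=R_0+\sum_i\lambda_iR_i$. We use the following known facts.

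\begin{lemma}[\cite{fazel,bu}]\label{lem:known}
The costs are smooth on $\mathcal{S}$, and the sublevel sets of $J_0$ are compact. For $K\in\mathcal{S}$ and $\lambda\ge0$, let $P=Q_\lambda+K^\top R_\lambda K+(A-BK)^\top P(A-BK)$, $H=R_\lambda+B^\top PB$, and $E=E(K,\lambda)=HK-B^\top PA$. Then $\nabla_K\Lag=2E\Sigma_K$, and for all $K'\in\mathcal{S}$,
\begin{equation}\label{pd}
\Lag(K',\lambda)-\Lag(K,\lambda)=\Tr\Big(\Sigma_{K'}\big[2(K'-K)^\top E+(K'-K)^\top H(K'-K)\big]\Big).
\end{equation}
\end{lemma}

By \eqref{pd}, a stationary point of $\Lag(\cdot,\lambda)$ is its unique minimizer $K_\lambda$, the Hessian there is positive definite, and
\begin{equation}\label{gd}
\underline\sigma(R_0)\|K-K_\lambda\|^2\le\Lag(K,\lambda)-D(\lambda)\le\|\Sigma_{K_\lambda}\|\,\|E(K,\lambda)\|^2/\underline\sigma(R_0).
\end{equation}
Moreover, $K_\lambda$ is continuous in $\lambda$ and $\nabla D(\lambda)=g(K_\lambda)$~\cite[Lemmas 1 and 3]{zy}. Under Slater's condition, $D$ attains its maximum $D^*$ at some $\lambda^*\ge0$. First-order optimality shows that $K^*=K_{\lambda^*}$ satisfies $g(K^*)\le0$ and $\lambda^{*\top}g(K^*)=0$. Hence $K^*$ solves \eqref{prob} and $J_0(K^*)=D^*>0$.

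We call an instance \emph{regular} if there are $K^*\in\mathcal{S}$ and $\lambda^*>0$ such that $\nabla_K\Lag(K^*,\lambda^*)=0$, $g(K^*)=0$, and $\nabla J_1(K^*),\dots,\nabla J_N(K^*)$ are linearly independent. Then Slater's condition holds, and $(K^*,\lambda^*)$ is the unique saddle point.

\section{Truncated PG primal-dual methods for the cost-constrained LQR}
This section defines the method, computes its averaged dynamics for a large stepsize ratio, and shows that these dynamics can be prescribed.

\subsection{The truncated method}
A \emph{spectral preconditioner} is a $C^\infty$ function $\varphi:(0,\infty)\to(0,\infty)$, applied to symmetric matrices through their eigenvalues. We normalize $\varphi(1)=1$, since a constant factor can be moved into the stepsize. The vanilla gradient is $\varphi(s)=1$, the natural gradient is $\varphi(s)=1/s$, and the natural gradient with damping $s_0>0$ is $\varphi(s)=(1+s_0)/(s+s_0)$. As $\Sigma_K\succeq I$, we call $\varphi$ \emph{natural} if $\varphi(s)=1/s$ for all $s\ge1$.

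Fix $M\ge1$, stepsizes $\zeta,\eta>0$, and a compact convex set $\Omega\subset\R^N_+$. Starting from $K^k$, the method obtains $K^{k+1}$ by $M$ steps of \eqref{inner}, and then applies \eqref{outer}:
\begin{subequations}\label{alg}
\begin{align}
K&\leftarrow K-\zeta\,\nabla_K\Lag(K,\lambda^k)\,\varphi(\Sigma_K),\label{inner}\\
\lambda^{k+1}&=\Pi_\Omega\big(\lambda^k+\eta\,g(K^{k+1})\big).\label{outer}
\end{align}
\end{subequations}
As in~\cite{zy}, performance is measured by $\mathrm{Regret}_k=\frac1k\sum_{j=1}^k(D^*-D(\lambda^j))$. Define the \emph{step} $h=M\zeta$ and the \emph{ratio} $\tau=\eta/h$. While the projection is inactive, one round of \eqref{alg} is an Euler step of length $h$ for
\begin{equation}\label{flow}
\dot K=-\nabla_K\Lag(K,\lambda)\varphi(\Sigma_K),\qquad\dot\lambda=\tau g(K),
\end{equation}
up to an error $\mathcal{O}(h^2)$. For fixed $\tau$, this error is uniform in $M$ and on compact sets.

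\subsection{Averaged dynamics for a large ratio}
Consider a regular instance. For $i,j\ge1$, let
\[
X_i(K)=\nabla J_i(K)\varphi(\Sigma_K),\qquad G_{ij}(K)=\langle\nabla J_i(K),X_j(K)\rangle=G_{ji}(K).
\]
We abbreviate $X_i=X_i(K^*)$ and write $d$ for differentials at $K^*$. Let $\mathcal{H}$ be the Hessian of $\Lag(\cdot,\lambda^*)$ at $K^*$. Suppose that
\begin{equation}\label{gram}
G(K^*)=\diag(\omega_1^2,\dots,\omega_N^2)\quad\text{with distinct }\omega_i>0,
\end{equation}
and define
\begin{equation}\label{coef}
\kappa_i=\frac{\mathcal{H}(X_i,X_i)}{2\omega_i^2},\qquad S_{ij,l}=dG_{ij}(X_l),\qquad t_{ijl}=\frac{S_{ij,l}}{\omega_i\omega_l}.
\end{equation}
Let $\mathcal{P}$ be the projection onto $\mathcal{Z}=\ker dg$ along the span of the $X_i$. It is orthogonal for the inner product $\langle U,V\rangle_\varphi=\Tr(U\varphi(\Sigma_{K^*})^{-1}V^\top)$. With $\epsilon=\tau^{-1/2}$, set
\begin{equation}\label{coord}
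\mu_i=\lambda_i-\lambda_i^*,\qquad y_i=\frac{g_i(K)}{\epsilon\omega_i},\qquad w_i=\mu_i+\iota y_i,\qquad z=\frac{\mathcal{P}(K-K^*)}{\epsilon}.
\end{equation}
By the inverse function theorem, $(w,z)$ are coordinates for $K$ in a fixed neighborhood of $K^*$. Their range contains any given bounded set once $\epsilon$ is small.

\begin{lemma}[\textbf{Averaging}]\label{lem:avg}
Suppose \eqref{gram} holds. There are real linear forms $\theta_i$ on $\mathcal{Z}$, and a linear map $\mathsf{H}$ of $\mathcal{Z}$ with $\langle\mathsf{H}z,z\rangle_\varphi>0$ for $z\ne0$, with the following property. If the solutions $(\hat w,\hat z)$ of
\begin{equation}\label{avg}
\begin{aligned}
\dot w_i&=-\big(\kappa_i+\iota\theta_i(z)\big)w_i-\frac14\sum_{j,l:\ \omega_j+\omega_l=\omega_i}t_{ijl}w_jw_l-\frac14\sum_{j,l:\ \omega_l-\omega_j=\omega_i}(t_{ijl}-t_{ilj})\bar w_jw_l,\\
\dot z&=-\mathsf{H}z
\end{aligned}
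\end{equation}
from a compact set exist on $[0,2]$, then the solutions of \eqref{flow} from the same set satisfy, uniformly on $[0,2]$ as $\epsilon\to0$,
\[
w_i(t)=e^{-\iota\omega_it/\epsilon}\hat w_i(t)+\mathcal{O}(\epsilon),\qquad z(t)=\hat z(t)+\mathcal{O}(\epsilon).
\]
\end{lemma}
\begin{proof}
Let $X_*(K)=\nabla_K\Lag(K,\lambda^*)\varphi(\Sigma_K)$, so that $\dot K=-X_*(K)-\sum_j\mu_jX_j(K)$. For bounded $(w,z)$ we have $K=K^*+\epsilon U+\mathcal{O}(\epsilon^2)$, where $U=z+\sum_ly_lX_l/\omega_l$. Since $X_*(K^*)=0$ and $\mathcal{P}X_j=0$, Taylor expansion gives
\begin{align*}
\dot w_i&=-\frac{\iota\omega_i}{\epsilon}w_i-\frac{\iota}{\omega_i}\Big[\mathcal{H}(X_i,U)+\sum_j\mu_j\,dG_{ij}(U)\Big]+\mathcal{O}(\epsilon),\\
\dot z&=-\mathcal{P}\Big[dX_*(U)+\sum_j\mu_j\,dX_j(U)\Big]+\mathcal{O}(\epsilon).
\end{align*}
In the variables $v=((e^{\iota\omega_it/\epsilon}w_i)_i,z)$, this reads $\dot v=\mathcal{F}(t/\epsilon,v)+\mathcal{O}(\epsilon)$. Here $\mathcal{F}$ is polynomial in $v$ and a finite sum of harmonics in its first argument. Let $\bar{\mathcal{F}}$ be its mean, and let $\mathcal{G}$ be a bounded antiderivative of $\mathcal{F}-\bar{\mathcal{F}}$ in that argument. The substitution $v=v'+\epsilon\mathcal{G}(t/\epsilon,v')$ and Gronwall's inequality show that $v$ is within $\mathcal{O}(\epsilon)$ of the solution of $\dot v=\bar{\mathcal{F}}(v)$. This is first-order averaging~\cite{svm}.

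It remains to compute the mean. The terms $y_l$, $\mu_jz$ and $\mu_jy_l$ have mean zero, the last one because the frequencies are distinct and $\mu_j,y_j$ are in quadrature. Hence $\mathsf{H}=\mathcal{P}\,dX_*|_{\mathcal{Z}}$, and $\langle\mathsf{H}z,z\rangle_\varphi=\mathcal{H}(z,z)$. In $\dot w_i$, only the monomials that rotate like $w_i$ survive. The Hessian term leaves $-\kappa_iw_i$. The terms $\mu_j\,dG_{ij}(z)$ leave $-\iota\theta_i(z)w_i$ with $\theta_i=dG_{ii}/(2\omega_i)$. The remaining terms are
\[
-\iota\sum_{j,l}t_{ijl}\mu_jy_l=-\frac14\sum_{j,l}t_{ijl}\big(w_jw_l+\bar w_jw_l-w_j\bar w_l-\bar w_j\bar w_l\big),
\]
which leave the two sums in \eqref{avg}.
\end{proof}

If no frequency is a sum of two frequencies, in particular if $N=1$, then \eqref{avg} contracts to the origin. The behavior below therefore rests on having several constraints.

\subsection{Prescribing the averaged dynamics}
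Given distinct frequencies $\bar\omega_1,\dots,\bar\omega_N>0$, a \emph{resonant system} is an equation on $\mathbb{C}^N$ of the form
\begin{equation}\label{res}
\dot w_i=-\bar\kappa_iw_i+\Theta_i(w),\qquad\bar\kappa_i>0,
\end{equation}
where $\Theta_i$ is any real linear combination of the monomials $w_jw_l$ with $\bar\omega_j+\bar\omega_l=\bar\omega_i$ and $\bar w_jw_l$ with $\bar\omega_l-\bar\omega_j=\bar\omega_i$. The next lemma is the main technical result, and Appendix~\ref{app:real} contains its proof.

\begin{lemma}[\textbf{Realization}]\label{lem:real}
Suppose that $\varphi$ is not natural. For every resonant system and every $\delta>0$, there is a regular instance with $n=7(N+1)$, $m=4(N+1)$, $K^*=0$ and $\lambda_i^*=1.05$ for all $i$, such that:

(a) \eqref{gram} holds with $\omega$ a positive multiple of $\bar\omega$;

(b) at $z=0$, the coefficient of each monomial in $\dot w$ in \eqref{avg} is within $\delta$ of that in \eqref{res};

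(c) for some weights $\varrho_i\ge0$ with sum one, and all $0\le\lambda\le2\lambda^*$,
\[
D^*-D(\lambda)\ge D^*\Big(0.45\sum_i\varrho_i\mu_i^2-0.01\Big).
\]
\end{lemma}

\section{Long-run behavior of the truncated methods}
We first embed polynomial equations in resonant systems and deduce the main theorem. We then treat the natural gradient.

\subsection{Arbitrary dynamics for every other preconditioner}
Let $f$ be a polynomial vector field on $\R^d$ of degree at most $\ell\ge1$, with flow $\phi^t$. A \emph{trapping region} is a nonempty bounded open set $\mathcal{B}$ such that $\phi^1$ is defined on $\overline{\mathcal{B}}$ and maps it into $\mathcal{B}$. Put
\begin{equation}\label{N}
N=\binom{d+\ell+2}{d}-1.
\end{equation}

\begin{lemma}[\textbf{Embedding}]\label{lem:emb}
Let $\mathcal{B}$ be a trapping region of $f$ and let $\delta>0$. There are a resonant system on $\mathbb{C}^N$, a number $r>0$, and a bounded open set $\mathcal{V}$ invariant under the rotations $(w_i)\mapsto(e^{\iota\bar\omega_it}w_i)$, such that the following holds for $\pi(w)=\big((|w_j|^2-1)/r\big)_{j\le d}$. Every solution from $\overline{\mathcal{V}}$ exists on $[0,2]$ and satisfies there
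\begin{equation}\label{three}
w(1)\in\mathcal{V},\qquad\|\pi(w(t))-\phi^t(\pi(w(0)))\|<\delta,\qquad0.98<|w_i(t)|<1.02.
\end{equation}
Moreover, $\pi(\mathcal{V})=\mathcal{B}$, and $\pi$ has a continuous right inverse $\mathcal{B}\to\mathcal{V}\cap\R^N$.
\end{lemma}

See Appendix~\ref{app:emb} for the proof. Lemmas~\ref{lem:avg}--\ref{lem:emb} yield our main result.

\begin{theorem}[\textbf{Arbitrary dynamics}]\label{thm:main}
Suppose that the spectral preconditioner $\varphi$ is not natural. Let $f$ be as above, let $\mathcal{B}$ be a trapping region, and let $\delta>0$. Then there are a regular instance, with $N$ given by \eqref{N}, $n=7(N+1)$ and $m=4(N+1)$, and a number $\tau_0$ with the following property.

For every $\tau\ge\tau_0$ there are $h_0>0$, an open set $\mathcal{U}\subset\mathcal{S}\times\R_+^N$, and a smooth map $\pi:\mathcal{S}\times\R^N\to\R^d$ with $\pi(\mathcal{U})=\mathcal{B}$, such that for all $M\ge1$, $h\le h_0$, $\Omega\supseteq\{0\le\lambda\le2\lambda^*\}$ and $(K^0,\lambda^0)\in\mathcal{U}$:

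(a) all gains in \eqref{alg} are stabilizing, and the projection is never active;

(b) the piecewise linear curve with $\xi(kh)=\pi(K^k,\lambda^k)$ satisfies
\[
\|\xi(t+s)-\phi^s(\xi(t))\|\le\delta\qquad\text{for all }t\ge0,\ s\in[0,1];
\]

(c) $\liminf_k\mathrm{Regret}_k\ge D^*/5$, every constraint is violated infinitely often, and neither $K^k$ nor $\lambda^k$ converges.

Moreover, $\pi$ has a continuous right inverse $\mathcal{B}\to\mathcal{U}$ whose gain component is $K^*$.
\end{theorem}
\begin{proof}
The maps $\phi^s$, $s\in[0,1]$, share a Lipschitz constant $L$ on a neighborhood of the compact set $\bigcup_{t\in[0,1]}\phi^t(\overline{\mathcal{B}})$. Choose $\delta'\le\delta/(1+L)$ smaller than the width of this neighborhood, and apply Lemma~\ref{lem:emb} with $\delta'$. The conditions \eqref{three} are open and hold for a compact family of solutions. They therefore survive uniformly small errors, which we introduce in three stages.

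\emph{The averaged system.} Apply Lemma~\ref{lem:real} with an accuracy so fine that \eqref{three} holds for \eqref{avg} at $z=0$. This fixes the instance. The flow of $\dot z=-\mathsf{H}z$ strictly contracts $\|z\|_\varphi$, and $\theta_i(z)$ is small for small $z$. Hence, for some $r_z>0$, all solutions of \eqref{avg} from the closure of
\[
\mathcal{W}=\mathcal{V}\times\{\|z\|_\varphi<r_z\}
\]
satisfy \eqref{three} and lie in a compact subset of $\mathcal{W}$ at time one.

\emph{The flow.} Let $\mathcal{U}$ be the set with coordinates $\mathcal{W}$, and read $\pi$ as a function of $(K,\lambda)$ through \eqref{coord}. Real $w$ and $z=0$ correspond to $K=K^*$, which gives the right inverse. The rotations in Lemma~\ref{lem:avg} are isometries that preserve $\mathcal{W}$, $\pi$ and each $|w_i|$. So for all large $\tau$, the solutions of \eqref{flow} from $\overline{\mathcal{U}}$ satisfy \eqref{three} and lie in a compact subset of $\mathcal{U}$ at time one. On $[0,2]$ they satisfy $K=K^*+\mathcal{O}(\epsilon)\in\mathcal{S}$ and $0.03<\lambda_i<2.07$. Since $\hat w_i$ has a bounded derivative, integration by parts gives
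\begin{equation}\label{mean}
\int_0^1\mu_i^2\,dt=\frac12\int_0^1|\hat w_i|^2dt+\mathcal{O}(\epsilon)>0.475.
\end{equation}
Also, each of $\mu_i$ and $y_i$ takes values above $0.9$ and below $-0.9$ on $[0,1]$.

\emph{The iteration.} Fix $\tau$. By the error bound for Euler's method, iterates that start in $\overline{\mathcal{U}}$ stay within $\mathcal{O}(h)$ of the flow for two time units, uniformly in $M$. Let $k_j=\lfloor j/h\rfloor$. Since $|(k_{j+1}-k_j)h-1|\le h$, induction shows for small $h$ that $(K^{k_j},\lambda^{k_j})\in\mathcal{U}$ for all $j$, that (a) holds, and that
\[
\|\xi(j+s)-\phi^s(\xi(k_jh))\|\le\delta',\qquad s\in[0,2].
\]
For $t\in[j,j+1]$, apply this at the times $t$ and $t+s$. The error in (b) is then at most $(1+L)\delta'\le\delta$.

By \eqref{mean}, the average of $(\mu_i^k)^2$ over $k_j<k\le k_{j+1}$ is at least $0.47$ for small $h$. Lemma~\ref{lem:real}(c) gives
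\[
\liminf_k\mathrm{Regret}_k\ge(0.45\cdot0.47-0.01)D^*>D^*/5.
\]
Finally, in every window $\mu_i^k$ and $g_i(K^k)/(\epsilon\omega_i)$ take values above $1/2$ and below $-1/2$. This proves (c).
\end{proof}

Three remarks are in order. First, the simulated state is easy to read off. Its $j$-th coordinate is an affine function of $(\lambda_j-\lambda_j^*)^2+\tau g_j(K)^2/\omega_j^2$, the squared amplitude of the $j$-th multiplier.

Second, the proof uses only that \eqref{alg} is a consistent one-step discretization of \eqref{flow}. It therefore also covers simultaneous updates and the extragradient method with small steps.

Third, the theorem has limits. The instances are ill-conditioned, and we do not estimate $\tau_0$. The gains stay within $\mathcal{O}(\tau^{-1/2})$ of $K^*$, so the error that is uniform in $\tau$ is the dual one. There is no conflict with~\cite[Theorem 2]{zy}: the minimizer $K_{\lambda^k}$ keeps moving, and the truncated inner loop does not track it.

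\subsection{Convergence for the natural gradient}
The preconditioner excluded from Theorem~\ref{thm:main} behaves in the opposite way.

\begin{theorem}[\textbf{The exception}]\label{thm:npg}
Suppose that $\varphi$ is natural, Slater's condition holds, and $\Omega$ contains an optimal multiplier. For every $\tau>0$ and $K^0\in\mathcal{S}$ there are $h_0,C>0$ such that, for all $M\ge1$, $h\le h_0$ and $\lambda^0\in\Omega$, all gains in \eqref{alg} are stabilizing, $K^k\to K^*$, and $\mathrm{Regret}_k\le C/(hk)$.
\end{theorem}

Appendix~\ref{app:npg} contains the proof. Together, the theorems give an exact criterion. Small steps make the regret vanish for all Slater instances, admissible sets $\Omega$, ratios and initial points if and only if $\varphi$ is natural.

\section{Examples}
Throughout this section, $\varphi$ is not natural and $\Omega\supseteq\{0\le\lambda\le2\lambda^*\}$.

\subsection{Three constraints defeat every fixed tuning}
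Take $f(\xi)=-\xi$ and $\mathcal{B}=(-1,1)$. Then \eqref{N} gives $N=3$, so $n=28$.

\begin{corollary}
For every $M\ge1$ and $\zeta,\eta>0$, there is a regular instance with three constraints on which Theorem~\ref{thm:main}(c) holds from a nonempty open set of initial points.
\end{corollary}
\begin{proof}
Multiply $(Q_0,R_0)$ by $\alpha>0$ and each $(Q_i,R_i,c_i)$, $i\ge1$, by $\alpha\beta>0$. In the variables $(K,\beta\lambda)$, the method on the new instance is the method on the old one with step $\alpha h$ and ratio $\beta^2\tau$. The quotient $\mathrm{Regret}_k/D^*$ is unchanged. Choose $\beta$ large and then $\alpha$ small.
\end{proof}

\subsection{Chaos}
The Lorenz equation has $d=3$, $\ell=2$ and a trapping ellipsoid, so $34$ constraints suffice to imitate it. To prove chaos for the iteration itself, we use a horseshoe.

Smale's horseshoe $\Psi$ embeds a disk in its interior~\cite{smale}. The interior contains the square $[-1,1]^2$, which contains two disjoint closed horizontal strips $I_0,I_1$. Each strip is mapped into $(-1,1)\times\R$, with one horizontal edge sent strictly above the square and the other strictly below. Suspend $\Psi$ to a smooth vector field $f_0$ that points into a solid torus $\mathcal{B}\subset\R^3$ and has return time $1/2$.

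Near the square, let $p$ be the point where an orbit of $f_0$ crosses the disk, and let $\vartheta$ be the signed time since that crossing. The successive returns of a curve $\xi$ are $t_0=0$ and $t_{j+1}=t_j+\frac12-\vartheta(\xi(t_j))$. The curve has \emph{itinerary} $(b_j)$ if $p_j:=p(\xi(t_j))\in I_{b_j}$ for all $j$.

\begin{corollary}
There is a regular instance such that, for all large $\tau$, all $h\le h_0(\tau)$ and all $M$, every infinite binary sequence is the itinerary of the curve $\xi$ of some run of \eqref{alg} with $K^0=K^*$.
\end{corollary}
\begin{proof}
Approximate $f_0$ uniformly near $\overline{\mathcal{B}}$ by a polynomial field and apply Theorem~\ref{thm:main}. Given $\delta_0>0$, part (b) lets us arrange the following. If $p_j\in I_0\cup I_1$ and $|\vartheta(\xi(t_j))|\le\delta_0$, then
\[
\|p_{j+1}-\Psi(p_j)\|\le\delta_0,\qquad|\vartheta(\xi(t_{j+1}))|\le\delta_0.
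\]
The quantities $t_j$ and $p_j$ depend continuously on the initial point.

We now use the crossing argument for topological horseshoes~\cite{ky}. Call a path of initial points \emph{$j$-crossing} if along it $p_j$ stays in the square and joins the two horizontal edges. The right inverse of $\pi$ gives a $0$-crossing path. A $j$-crossing path has a subpath along which $p_j$ stays in $I_{b_j}$ and joins its horizontal edges. For small $\delta_0$, the point $p_{j+1}$ then stays in $(-1,1)\times\R$ and passes from one side of the square to the other. So a further subpath is $(j+1)$-crossing. These nested compact subpaths have a common point, whose itinerary is $(b_j)$.
\end{proof}

\section{Conclusion}
Strong duality, gradient dominance and a smooth dual function do not allow the accurate inner loop of~\cite{zy} to be replaced by a fixed number of small PG steps at an arbitrary stepsize ratio. For every smooth spectral preconditioner but the natural one, resonances among the multipliers can produce any trapped polynomial dynamics, approximately and at large ratios. Our negative results do not cover fewer than three constraints, or preconditioners that depend on the multiplier, such as Gauss--Newton.

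\appendices
\section{Proof of Lemma~\ref{lem:real}}\label{app:real}
We use a large parameter $\gamma$ and a small parameter $\nu$, chosen in this order. Terms $o(1)$ vanish as $\gamma\to\infty$, and the constants in $\mathcal{O}(\nu^2)$ may depend on $\gamma$.

\subsection{The target tensor}
We first find a real tensor $\bar S_{ij,l}=\bar S_{ji,l}$ for which $t_{ijl}=\bar S_{ij,l}/(\bar\omega_i\bar\omega_l)$ turns the two sums in \eqref{avg} into $\Theta_i$. Consider a relation $\bar\omega_i+\bar\omega_j=\bar\omega_l$, and put
\[
v_i=\bar S_{jl,i}/\bar\omega_i,\qquad v_j=\bar S_{il,j}/\bar\omega_j,\qquad v_l=\bar S_{ij,l}/\bar\omega_l.
\]
If $i\ne j$, the coefficients of $w_iw_j$ in $\dot w_l$, of $\bar w_jw_l$ in $\dot w_i$, and of $\bar w_iw_l$ in $\dot w_j$ are
\[
-\frac{v_i+v_j}{4\bar\omega_l},\qquad\frac{v_j-v_l}{4\bar\omega_i},\qquad\frac{v_i-v_l}{4\bar\omega_j}.
\]
If $i=j$, the two coefficients are $-v_i/(4\bar\omega_l)$ and $(v_i-v_l)/(4\bar\omega_i)$. In both cases the linear map from $v$ to the coefficients is invertible. Different relations involve different monomials and different entries of $\bar S$, so $\bar S$ exists.

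\subsection{The plant}
Let $p(s)=s\varphi(s)$. For $s_+>3$ and $s_->1$, write $p_\pm=p(s_\pm)$ and $p'_\pm=p'(s_\pm)$, and define
\begin{align*}
\chi_1&=\tfrac14\big[s_+(s_+-1)p'_+-s_-(s_--1)p'_--(p_+-p_-)\big],\\
\chi_2&=\tfrac14(s_++s_--2)(p_+-p_-),\qquad\chi=\chi_1+\chi_2.
\end{align*}
We claim that $\chi\ne0$ for some $s_\pm$. Otherwise $0=4\,\partial^2\chi/\partial s_+\partial s_-=p'_+-p'_-$, so $p'$ is a constant $p_0$ on $(1,\infty)$. Then $2\chi=p_0(s_+-s_-)(s_++s_--2)$ forces $p_0=0$, and $\varphi$ is natural. This is the only use of the hypothesis on $\varphi$.

Fix such $s_\pm$, which are necessarily distinct. Let $a=(s_++s_--2)/2>1$ and $b=(s_+-s_-)/2$. With $I=I_{N+1}$ and $\alpha_\pm=\sqrt{(s_\pm-1)/2}$, set
\[
C_1=[\alpha_+I,\ \alpha_-I],\qquad C_2=[\alpha_+I,\ -\alpha_-I].
\]
Then $C_1C_1^\top=C_2C_2^\top=aI$ and $C_1C_2^\top=bI$. The state has blocks $x^0,\dots,x^5$ and the input has blocks $u^0,u^1,u^2$. The blocks $x^0,u^0$ have size $2(N+1)$. The others have size $N+1$, with unit vectors $e_0,\dots,e_N$. The plant is
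\begin{align*}
x^0_{t+1}&=u^0_t,& x^1_{t+1}&=C_1x^0_t,& x^2_{t+1}&=C_2x^0_t+u^1_t,\\
x^3_{t+1}&=u^1_t,& x^4_{t+1}&=x^1_t,& x^5_{t+1}&=u^2_t.
\end{align*}
The matrix with block rows $C_1,C_2$ is invertible, so every state is reachable in three steps. Since $A$ is nilpotent, $0\in\mathcal{S}$.

Group the state into layers $0,1,2$, namely $x^0$, $(x^1,x^2,x^3)$ and $(x^4,x^5)$. The input $u^j$ enters layer $j$. Call a gain \emph{layered} if
\[
u^0=0,\qquad u^1=Yx^0,\qquad u^2=Z_1x^1+Z_2x^2+Z_3x^3,
\]
and use $Y$ and $Z=[Z_1,Z_2,Z_3]$ as orthonormal coordinates on these gains. For a layered gain, $A-BK$ maps each layer to the next. Hence $\Sigma_K$ is block diagonal. Its block on layer $0$ is the identity, and its block on layer $1$ is
\[
\Sigma(Y)=I_{3(N+1)}+VV^\top,\qquad V=\begin{bmatrix}C_1\\C_2+Y\\Y\end{bmatrix}.
\]

\subsection{The costs}
Let $F_1,\dots,F_N$ be square matrices of size $N+1$, chosen below. Put
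\[
T_i=\gamma^2e_0e_i^\top,\qquad F_*=\sum_i\lambda_i^*F_i,\qquad T_*=\sum_i\lambda_i^*T_i,\qquad\Lambda=\diag(1,2\bar\kappa_1,\dots,2\bar\kappa_N).
\]
Set $R_0=\nu^2I_m$. For $i\ge1$, set $R_i=0$ and $c_i=J_i(0)$. Define
\begin{align*}
x^\top Q_ix&=\Big\|\nu x^3+\frac{F_ix^1}{2\nu}\Big\|^2+\Big\|\nu x^5+\frac{T_ix^4}{2\nu}\Big\|^2,\\
x^\top Q_0x&=\tfrac12\|\Lambda^{1/2}x^3-\Lambda^{-1/2}F_*x^1\|^2+\tfrac12\|x^5-T_*x^4\|^2+\nu^2\Big(\|x^2-x^3\|^2+\sum_{j\ne2}\|x^j\|^2\Big).
\end{align*}
Assumption~\ref{ass} holds. The penalties do not couple different layers. Thus, at a layered gain, the matrix $P$ of Lemma~\ref{lem:known} is block diagonal and $E=R_\lambda K-B^\top P(A-BK)$ is layered, for every $\lambda\ge0$. It follows that all $\nabla J_i(K)$ and $X_i(K)$ are layered. We may therefore compute the gradients, and all quantities in \eqref{coef}, within the layered gains.

Let $\hat T_i=[T_i,0,0]$ and $q=\|Y\|^2+\Tr(Z\Sigma(Y)Z^\top)$. The $(1,1)$ block of $\Sigma(Y)$ is the constant $(1+a)I$. Expanding the squares gives, on layered gains,
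\begin{align}
g_i&=\langle F_i,YC_1^\top\rangle+\Tr\big(Z\Sigma(Y)\hat T_i^\top\big)+\nu^2q,\label{gi}\\
\Lag(\cdot,\lambda^*)&=J_0(0)+\tfrac12\|\Lambda^{1/2}Y\|^2+\tfrac12\Tr\big(Z\Sigma(Y)Z^\top\big)+\nu^2\Big(2+\sum_i\lambda_i^*\Big)q.\label{Ls}
\end{align}
In particular, $g(0)=0$ and $\nabla_K\Lag(0,\lambda^*)=0$. So $K^*=0$ and $D^*=J_0(0)$.

\subsection{The Gram matrix and its derivative}
Since $\nabla q(0)=0$, the term $\nu^2q$ in \eqref{gi} does not affect $X_l$ or $G(0)$, and it changes $S_{ij,l}$ by $\mathcal{O}(\nu^2)$. Without this term,
\[
\nabla_Yg_i=\big(F_i+(Z_2+Z_3)^\top T_i\big)C_1,\qquad\nabla_Zg_i=\hat T_i\Sigma(Y).
\]
With $\psi(s)=sp(s)=s^2\varphi(s)$, we obtain
\begin{equation}\label{G}
G_{ij}=a\big\langle F_i+(Z_2+Z_3)^\top T_i,\ F_j+(Z_2+Z_3)^\top T_j\big\rangle+\Tr\big(T_i[\psi(\Sigma(Y))]_{11}T_j^\top\big).
\end{equation}
The matrix $\Sigma(0)$ has the eigenvalue $s_\pm$ on the vectors $(v,\pm v,0)$, and the eigenvalue $1$ on the vectors $(0,0,v)$. The direction $X_l$ has $Z$-component $\hat T_l\,p(\Sigma(0))$. Writing dots for derivatives along $X_l$, we thus have
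\[
\dot Y=F_lC_1,\qquad\dot Z_2=\tfrac12(p_+-p_-)T_l,\qquad\dot Z_3=0.
\]
As $T_l^\top T_i=\gamma^4e_le_i^\top$, the first term of \eqref{G} has derivative $\gamma^4\chi_2[(F_j)_{li}+(F_i)_{lj}]$.

For the second term, let $\tilde F=F_l+F_l^\top$. The leading $2\times2$ block submatrix of $\dot\Sigma$ is
\[
\begin{bmatrix}0&aF_l^\top\\aF_l&b\tilde F\end{bmatrix}.
\]
In the basis $(v,\pm v,0)/\sqrt2$, its diagonal blocks are $(s_+-1)\tilde F/2$ and $-(s_--1)\tilde F/2$, and its two off-diagonal blocks sum to $-b\tilde F$. By the Daleckii--Krein formula~\cite[Ch.~V]{bhatia}, the derivative of $\psi(\Sigma)$ is obtained by multiplying each block by the divided difference of $\psi$ at the corresponding eigenvalues. These factors are $\psi'(s_\pm)$ on the diagonal and $(\psi(s_+)-\psi(s_-))/(2b)$ off it. The $(1,1)$ block in the original basis is half the sum of the four resulting blocks, which is
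\[
\tfrac14\big[(s_+-1)\psi'(s_+)-(s_--1)\psi'(s_-)-\psi(s_+)+\psi(s_-)\big]\tilde F=\chi_1\tilde F.
\]
Therefore
\begin{equation}\label{S}
S_{ij,l}=\gamma^4\chi_1\big[(F_l)_{ij}+(F_l)_{ji}\big]+\gamma^4\chi_2\big[(F_i)_{lj}+(F_j)_{li}\big]+\mathcal{O}(\nu^2).
\end{equation}

\subsection{Proof of (a) and (b)}
For $i,j,l\ge1$, choose
\[
(F_l)_{ij}=\frac{\gamma^2}{2\chi}\big(\bar S_{ij,l}+\bar S_{lj,i}-\bar S_{li,j}\big),
\]
as in the formula for Christoffel symbols. Then $(F_l)_{ij}=(F_i)_{lj}$ and $(F_l)_{ij}+(F_l)_{ji}=\gamma^2\bar S_{ij,l}/\chi$. By \eqref{S}, we get $S=\gamma^6\bar S+\mathcal{O}(\nu^2)$.

Let row $0$ of each $F_l$ vanish, and let $(F_l)_{i0}=W_{il}$ for an $N\times N$ matrix $W$. These entries do not enter the main terms of \eqref{S}. By \eqref{G}, $G(0)=aW^\top W+\gamma^4\Gamma$ for a symmetric matrix $\Gamma$ independent of $\gamma$ and $W$. For large $\gamma$, we can set
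\[
W=a^{-1/2}\big(\gamma^6\diag(\bar\omega_i^2)-\gamma^4\Gamma\big)^{1/2}.
\]
Then \eqref{gram} holds exactly with $\omega=\gamma^3\bar\omega$. This proves (a) and regularity, and it gives $t_{ijl}=\bar S_{ij,l}/(\bar\omega_i\bar\omega_l)+\mathcal{O}(\nu^2)$. Moreover,
\begin{equation}\label{Fasym}
F_l=\gamma^3\big(a^{-1/2}\bar\omega_le_le_0^\top+o(1)\big).
\end{equation}
By \eqref{Ls}, $\mathcal{H}(X_l,X_l)=a\|\Lambda^{1/2}F_l\|^2+\mathcal{O}(\gamma^4)+\mathcal{O}(\nu^2)$. Hence $\kappa_l=\bar\kappa_l+o(1)+\mathcal{O}(\nu^2)$, and (b) follows.

\subsection{Proof of (c)}
Let $\sigma_i=\bar\omega_i^2/(4\bar\kappa_i)$. Evaluate $\Lag(\cdot,\lambda)$ at $Z=0$ and $Y=-\Lambda^{-1}\sum_i\mu_iF_iC_1$. By \eqref{gi}, \eqref{Ls} and \eqref{Fasym}, uniformly for $0\le\lambda\le2\lambda^*$,
\[
D^*-D(\lambda)\ge\frac a2\Big\|\Lambda^{-1/2}\sum_i\mu_iF_i\Big\|^2-\mathcal{O}(\nu^2)=\gamma^6\Big(\sum_i\sigma_i\mu_i^2+o(1)\Big)-\mathcal{O}(\nu^2).
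\]
On the other hand,
\[
D^*=\frac{1+a}{2}\|\Lambda^{-1/2}F_*\|^2+\mathcal{O}(\gamma^4)+\mathcal{O}(\nu^2)=\gamma^6\Big(1.05^2\,\frac{1+a}{a}\sum_i\sigma_i+o(1)\Big)+\mathcal{O}(\nu^2).
\]
Since $a>1$, we have $a/(1.05^2(1+a))>0.45$. Thus (c) holds with $\varrho_i=\sigma_i/\sum_j\sigma_j$.

\section{Proof of Lemma~\ref{lem:emb}}\label{app:emb}
Index the coordinates by the $N$ multi-indices $\beta\in\mathbb{Z}_{\ge0}^d$ with $1\le|\beta|\le\ell+2$. Write $w_j$ for the coordinate of the unit multi-index $e_j$, and let $w^\beta=\prod_jw_j^{\beta_j}$. The frequencies $\bar\omega_\beta=\sum_j\beta_j(\ell+3)^{j-1}$ are distinct and additive in $\beta$.

Let $p_j=|w_j|^2$ and $\xi=\pi(w)$, so that $p_j=1+r\xi_j$. As a polynomial in $p$,
\[
P_j(p)=p_j\Big(1-r\xi_j+\frac r2f_j(\xi)\Big)=\sum_{1\le|\beta|\le\ell+1}c_{j\beta}p^\beta
\]
has real coefficients and no constant term. For $|\beta|\ge2$, fix $j(\beta)$ with $\beta_{j(\beta)}\ge1$. Consider the resonant system
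\begin{align*}
\dot w_j&=-w_j+\sum_\beta c_{j\beta}\,\bar w_\beta w_{\beta+e_j},&&j\le d,\\
\dot w_\beta&=-\kappa w_\beta+\kappa\,w_{j(\beta)}w_{\beta-e_{j(\beta)}},&&|\beta|\ge2.
\end{align*}
For $\varsigma>0$, define
\[
\mathcal{E}(w)=\max_\beta4^{-|\beta|}|w_\beta-w^\beta|,\qquad\mathcal{V}=\{w:\pi(w)\in\mathcal{B},\ \mathcal{E}(w)<\varsigma\}.
\]
This set is bounded, open and rotation invariant. For small $r$, a right inverse of $\pi$ is $w_\beta=\prod_j(1+r\xi_j)^{\beta_j/2}$.

Let $\mathcal{B}'$ be a closed ball whose interior contains $\bigcup_{t\in[0,2]}\phi^t(\overline{\mathcal{B}})$. For small $r$, the condition $\xi\in\mathcal{B}'$ implies $0.99<|w^\beta|<1.01$ for all indices $\beta$. Consider a solution from $\overline{\mathcal{V}}$ for as long as $\xi\in\mathcal{B}'$ and $\mathcal{E}\le1$. Below, $C_r$ denotes constants independent of $\kappa$ and $\varsigma$.

The errors $\Delta_\beta=w_\beta-w^\beta$ vanish for $|\beta|=1$. For $|\beta|\ge2$ they satisfy
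\[
\dot\Delta_\beta=\kappa\big(w_{j(\beta)}\Delta_{\beta-e_{j(\beta)}}-\Delta_\beta\big)-\frac{d}{dt}w^\beta.
\]
The equations for $w_1,\dots,w_d$ do not contain $\kappa$, so the last term is bounded by $C_r$. Since $|w_j|\le2$, the upper right derivative of $\mathcal{E}$ is at most $-\kappa\mathcal{E}/2+C_r$. Hence
\begin{equation}\label{slave}
\mathcal{E}(t)\le\varsigma e^{-\kappa t/2}+\frac{2C_r}{\kappa}\big(1-e^{-\kappa t/2}\big).
\end{equation}
Next, $|\dot w_j-w_j(P_j(p)-1)|\le C_r\mathcal{E}$, and $P_j(p)-1=rf_j(\xi)/2+\mathcal{O}(r^2)$ on $\mathcal{B}'$. Therefore
\begin{equation}\label{slow}
\|\dot\xi-f(\xi)\|\le Cr+C_r\mathcal{E},
\end{equation}
with $C$ independent of $r$.

Choose $r$ small, then $\varsigma<1$ small, and then $\kappa>2C_r/\varsigma$. By \eqref{slave}, $\mathcal{E}(t)<\varsigma$ for $t>0$. By \eqref{slow} and Gronwall's inequality, $\xi(t)$ is as close to $\phi^t(\xi(0))$ on $[0,2]$ as we wish. So the solution does not leave the region under consideration. Since $\phi^1(\overline{\mathcal{B}})$ is a compact subset of $\mathcal{B}$, all three conditions in \eqref{three} follow.

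\section{Proof of Theorem~\ref{thm:npg}}\label{app:npg}
Let $\lambda^*\in\Omega$ be optimal, and write $\Delta=K-K^*$ and $J=(J_1,\dots,J_N)^\top$. Define
\begin{align*}
a(K)&=\Lag(K,\lambda^*)-D^*\ge\underline\sigma(R_0)\|\Delta\|^2,& b(\lambda)&=D^*-\Lag(K^*,\lambda)=-\lambda^\top g(K^*)\ge0,\\
V&=\tfrac12\Tr(\Delta\Sigma_{K^*}\Delta^\top)+\tfrac1{2\tau}\|\lambda-\lambda^*\|^2,&\Phi&=J_0(K)+\lambda^\top J(K).
\end{align*}
Since $Q_0,R_0\succ0$ and $\Omega$ is compact, there is $C_0\ge1$ such that on $\mathcal{S}\times\Omega$,
\begin{equation}\label{C0}
J_0\le\Phi\le C_0J_0,\qquad\max\{\|J\|,\|g\|\}\le C_0J_0,\qquad J_0\le C_0(1+a).
\end{equation}
Set
\[
\bar V=4+4\max_{\lambda\in\Omega}V(K^0,\lambda),\qquad\bar J=\max\{C_0J_0(K^0),\,C_0^2(1+\bar V)\}\,e^{\tau C_0^3(2+\bar V)}.
\]
The set $\mathcal{C}=\{K:J_0(K)\le\bar J\}$ is compact and contains $K^*$. Constants $C$ below may depend on $\mathcal{C}$ and $\tau$, but not on $h$, $M$ or $k$.

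\subsection{One round}
Let $(K,\lambda)$ satisfy $\Phi\le\bar J$, write $E=E(K,\lambda)$, and mark values at the next iterate by $+$. An inner step is $K'\leftarrow K'-2\zeta E(K',\lambda)$, and $E(\cdot,\lambda)$ is uniformly Lipschitz near $\mathcal{C}$. For small $h$, all inner iterates are therefore stabilizing and within $Ch\|E\|$ of $K$. Using $\nabla_K\Lag=2E\Sigma_K$ and $\Sigma_K\succeq I$, we get
\begin{equation}\label{desc}
K^+=K-2hE+\mathcal{O}(h^2\|E\|),\qquad\Lag(K^+,\lambda)\le\Lag(K,\lambda)-h\|E\|^2.
\end{equation}
In particular $\Phi(K^+,\lambda)\le\Phi$, so $K^+\in\mathcal{C}$. Let $v=(\lambda^+-\lambda)/h$. The projection satisfies $(\tau g^+-v)^\top(\lambda^+-\lambda')\ge0$ for all $\lambda'\in\Omega$. Taking $\lambda'=\lambda$ and $\lambda'=\lambda^*$ gives
\begin{equation}\label{proj}
\|v\|^2\le\tau v^\top g^+,\qquad v^\top(\lambda^+-\lambda^*)\le\tau\big[\Lag^+-\Lag(K^+,\lambda^*)\big].
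\end{equation}
By \eqref{pd} with $K'=K^*$, we have $-2\Tr(E\Sigma_{K^*}\Delta^\top)\le\Lag(K^*,\lambda)-\Lag$. Together with \eqref{desc} and \eqref{proj}, this yields
\[
V^+-V\le h(\Lag^+-\Lag)-h(a^++b)+Ch^2(\|E\|^2+\|\Delta\|^2),
\]
where $\|\Delta\|^2\le Ca^++Ch^2\|E\|^2$. For $V_2=\Lag+2b$, the same two displays give
\begin{align*}
V_2^+-V_2&\le-h\|E\|^2-hv^\top g^++2hv^\top\big(g^+-g(K^*)\big)\\
&\le-h\|E\|^2+h\tau\|g^+-g(K^*)\|^2\le-h\|E\|^2+Cha^+.
\end{align*}
Let $W=V-h\Lag+\theta V_2$. Choose $\theta>0$ small and then $h_0\le1$ small. Then $|W-V|\le1/2$ on $\mathcal{C}\times\Omega$, and
\begin{equation}\label{W}
W^+-W\le-h\big(a^+/4+b+\theta\|E\|^2/2\big).
\end{equation}
Finally, $\|v\|\le\tau\|g^+\|$, so \eqref{C0} and \eqref{desc} imply
\begin{equation}\label{grow}
\Phi^+=\Phi(K^+,\lambda)+hv^\top J^+\le\Phi\,\exp\big(\tau C_0^3h(1+a^+)\big).
\end{equation}

\subsection{Boundedness and convergence}
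We show by induction that $\Phi^k\le\bar J$. This holds for $k=0$. If it holds up to $k$, then summing \eqref{W} gives
\begin{equation}\label{sum}
h\sum_{j=0}^k\big(a^{j+1}+4b^j+2\theta\|E^j\|^2\big)\le\bar V.
\end{equation}
Let $n_h=\lceil1/h\rceil$. If $k+1\le n_h$, take $j=0$. Otherwise, \eqref{sum} shows that one of the last $n_h$ indices $j\le k+1$ has $a^j\le\bar V$, and then $\Phi^j\le C_0^2(1+\bar V)$. In both cases, apply \eqref{grow} from $j$ to $k+1$ and use $hn_h\le2$ and \eqref{sum}. This gives $\Phi^{k+1}\le\bar J$.

Thus all gains are stabilizing, and \eqref{sum} holds for all $k$. Hence $a^k\to0$ and $K^k\to K^*$. By \eqref{gd} at $K^*$ and the Lipschitz continuity of $E$,
\[
D^*-D(\lambda^j)=b^j+\Lag(K^*,\lambda^j)-D(\lambda^j)\le b^j+C\big(\|E^j\|^2+a^j\big).
\]
Summing over $1\le j\le k$ and using \eqref{sum} gives $\mathrm{Regret}_k\le C/(hk)$.

\end{document}
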